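# A short proof of the convergence rate of the extended discrete first-order algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with the minimization of a smooth function of a matrix under a bound on the number of non-zero rows. Oda *et al.* (2021) showed that the smallest squared step among the first $M$ steps of their extended discrete first-order algorithm is $O(1/M)$. We prove their theorem, with the same constant and without convexity, by counting rows and differentiating one function of a real variable. The proof quotes no lemma. A single derivative estimate replaces three steps of the standard argument: the descent lemma, the completion of a square, and the combination of the two resulting bounds.

## 1 Introduction

In multivariate regression, an explanatory variable is irrelevant to every response exactly when its row of the coefficient matrix vanishes. Variable selection therefore leads to the problem

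$$\min_{\boldsymbol\Theta} g(\boldsymbol\Theta)\ \text{ subject to }\ \boldsymbol\Theta=(\boldsymbol{\mathcal B}',\boldsymbol\Xi')',\ \ \|\boldsymbol\Xi\|_{2,0}\le q, \tag{1}$$

where $\|\boldsymbol\Xi\|_{2,0}$ counts the non-zero rows of $\boldsymbol\Xi$, and $\boldsymbol{\mathcal B}$ holds unrestricted parameters such as intercepts.

For vectors, a standard method takes a gradient step and then keeps the $q$ entries of largest magnitude. It was studied as iterative hard thresholding by Blumensath and Davies [5] and by Beck and Eldar [3], and as the discrete first-order algorithm (DFA) by Bertsimas *et al.* [4]. Oda *et al.* [9] carried the DFA and its convergence rate over to (1). The analyses in [3, 4, 9] minimize a quadratic upper bound for $g$, and Deng and Mazumder [8] recently started from the same bound. Attouch *et al.* [1] and Bolte *et al.* [6] gave the corresponding argument for general nonconvex proximal steps. The shortest earlier arguments that we know, and the closest to ours, are those of Beck and Eldar [3, Lemma 2.4] and, for least squares, of Cartis and Thompson [7, Lemma 3.4 and Theorem 3.6].

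Here we prove the main theorem of Oda *et al.* [9, Theorem 1] in fewer steps. We subtract from $g$ a multiple of the squared distance to the unthresholded gradient step. The difference has zero gradient at the current iterate, and its derivative along the step displays the constant of the theorem at once. The idea of working with the difference between $g$ and a quadratic is borrowed from difference-of-convex programming (Pham Dinh and Le Thi [10]) and from Bauschke *et al.* [2]. The earlier proofs are already short, and our contribution is the removal of intermediate steps rather than a new principle.

Section 2 fixes the assumptions and the algorithm, and Section 3 states the theorem. Section 4 compares the proof with the earlier ones. The proof itself is in the Appendix.

## 2 Problem and Algorithm

### 2.1 Assumptions on the optimization problem

In (1), let $\boldsymbol{\mathcal B}\in\mathbb R^{k_1\times p}$, $\boldsymbol\Xi\in\mathbb R^{k_2\times p}$ and $k=k_1+k_2$, where $k_1=0$ is allowed, and let $q\in\{0,1,\dots,k_2\}$. Write $\langle\boldsymbol A,\boldsymbol B\rangle=\mathrm{tr}(\boldsymbol A'\boldsymbol B)$ and $\|\boldsymbol A\|_F=\langle\boldsymbol A,\boldsymbol A\rangle^{1/2}$. Throughout, $g:\mathbb R^{k\times p}\to\mathbb R$ is differentiable and bounded below, and for some $\ell>0$ its gradient $\boldsymbol D$ satisfies

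$$\|\boldsymbol D(\boldsymbol\Theta)-\boldsymbol D(\tilde{\boldsymbol\Theta})\|_F\le\ell\|\boldsymbol\Theta-\tilde{\boldsymbol\Theta}\|_F\qquad(\boldsymbol\Theta,\tilde{\boldsymbol\Theta}\in\mathbb R^{k\times p}). \tag{2}$$

These are the assumptions of [9] with convexity omitted.

### 2.2 Extended discrete first-order algorithm

The update in [9, equation (12)] can be written as follows.

**Algorithm 1** (Extended DFA for (1)).

**Require:** A point $\boldsymbol\Theta_1$ that is feasible for (1), and a constant $L\ge\ell$.

**For** $m=1,2,\dots$:

1. Take the gradient step
$$\boldsymbol C_m=\boldsymbol\Theta_m-L^{-1}\boldsymbol D(\boldsymbol\Theta_m). \tag{3}$$
2. Among the last $k_2$ rows of $\boldsymbol C_m$, set to zero the $k_2-q$ rows of smallest Euclidean norm, breaking ties arbitrarily. Call the resulting matrix $\boldsymbol\Theta_{m+1}$.

Every iterate is feasible by construction. A stopping rule only truncates the sequence, so we let the iteration run indefinitely.

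## 3 Convergence rate of Algorithm 1

The main result is the following. (See Appendix A for the proof.)

**Theorem 1.** For every $L\ge\ell$, the iterates of Algorithm 1 satisfy

$$g(\boldsymbol\Theta_m)-g(\boldsymbol\Theta_{m+1})\ge\frac{L-\ell}{2}\|\boldsymbol\Theta_{m+1}-\boldsymbol\Theta_m\|_F^2\qquad(m\ge1). \tag{4}$$

The values $g(\boldsymbol\Theta_m)$ are non-increasing and have a finite limit $g_*$. For every $M\ge1$,

$$\min_{m=1,\dots,M}\|\boldsymbol\Theta_{m+1}-\boldsymbol\Theta_m\|_F^2\le\frac{2\{g(\boldsymbol\Theta_1)-g_*\}}{M(L-\ell)}, \tag{5}$$

where the right-hand side is read as $+\infty$ when $L=\ell$.

This contains Theorem 1 and Proposition 4(a) of [9]. The next example shows that (4) can be an equality, that the factor $2$ in (5) cannot be lowered, and why $L=\ell$ needs a convention.

**Example (Two variables).** Let $p=q=1$, $k_1=0$ and $k_2=2$, and put

$$g(\boldsymbol\Theta)=\frac\ell2\|\boldsymbol\Theta-(1,L/\ell)'\|_F^2,\qquad\boldsymbol\Theta_1=(1,0)'.$$

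Then $\boldsymbol C_1=(1,1)'$, so we may take $\boldsymbol\Theta_2=(0,1)'$. For $m=1$, both sides of (4) equal $L-\ell$.

If $L>\ell$, the later steps are $(0,s)'\mapsto(0,1+(1-\ell/L)s)'$. Hence $\boldsymbol\Theta_m\to(0,L/\ell)'$ and $g_*=\ell/2$. For $M=1$, inequality (5) reads $2\le1+L/\ell$, which tends to an equality as $L\downarrow\ell$.

If $L=\ell$, then $\boldsymbol C_m=(1,1)'$ for all $m$. The iterates may alternate between $(1,0)'$ and $(0,1)'$ forever with $g$ constant, so no finite bound of order $1/M$ holds.

## 4 Comparison of proofs

Put $\boldsymbol\Delta=\boldsymbol\Theta_{m+1}-\boldsymbol\Theta_m$ and

$$Q_a=g(\boldsymbol\Theta_m)+\langle\boldsymbol D(\boldsymbol\Theta_m),\boldsymbol\Delta\rangle+\frac a2\|\boldsymbol\Delta\|_F^2 .$$

Table 1 lists the steps of the standard route to (5), including those usually quoted from elsewhere. The proof in [9] has all five, and [3, Lemma 2.4] reaches (4) by the first four. The argument in [7] follows the same pattern, with an exact Taylor expansion and a restricted isometry bound in Step 3.

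**Table 1.** Steps in the proofs of Theorem 1.

| Step | Standard proof | Proof in Appendix A |
|---|---|---|
| 1 | Thresholding gives a feasible point nearest to $\boldsymbol C_m$ | Row count (A.1) |
| 2 | Complete or expand a square to get $Q_L\le g(\boldsymbol\Theta_m)$ | Not needed |
| 3 | Descent lemma: $g(\boldsymbol\Theta_{m+1})\le Q_\ell$ | One derivative (A.2), which with (A.1) gives (4) |
| 4 | Pass from $Q_L$ to $Q_\ell$ to get (4) | Not needed |
| 5 | Sum over $m$ | Sum over $m$ |

The work of Steps 2 and 4 has not been moved into Step 3. The usual proof of the descent lemma differentiates along a segment, applies the Cauchy–Schwarz inequality and (2), and integrates. We apply these same operations once, to a function for which they lead directly to (4). The term $\langle\boldsymbol D(\boldsymbol\Theta_m),\boldsymbol\Delta\rangle$, which the standard proof isolates twice and then eliminates, is never isolated.

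The row count cannot be discarded, because it is a special case of the theorem. Indeed, take $g(\boldsymbol\Theta)=\frac12\|\boldsymbol\Theta-\boldsymbol C\|_F^2$ and $L=\ell=1$. Then $\boldsymbol C_1=\boldsymbol C$, and the assertion $g(\boldsymbol\Theta_2)\le g(\boldsymbol\Theta_1)$ is exactly (A.1).

## Appendix

### A Proof of Theorem 1

Fix $m$, and write $\boldsymbol C=\boldsymbol C_m$ and $\boldsymbol\Delta=\boldsymbol\Theta_{m+1}-\boldsymbol\Theta_m$. Since $\boldsymbol\Theta_m$ is feasible, $\boldsymbol C-\boldsymbol\Theta_m$ agrees with $\boldsymbol C$ in at least $k_2-q$ of the last $k_2$ rows. The matrix $\boldsymbol C-\boldsymbol\Theta_{m+1}$ consists of the $k_2-q$ shortest of the last $k_2$ rows of $\boldsymbol C$, and is zero elsewhere. Hence

$$\|\boldsymbol\Theta_{m+1}-\boldsymbol C\|_F^2\le\|\boldsymbol\Theta_m-\boldsymbol C\|_F^2. \tag{A.1}$$

For $0\le t\le1$, let

$$\varphi(t)=g(\boldsymbol\Theta_m+t\boldsymbol\Delta)-\frac L2\|\boldsymbol\Theta_m+t\boldsymbol\Delta-\boldsymbol C\|_F^2 .$$

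By (3), $L(\boldsymbol\Theta_m-\boldsymbol C)=\boldsymbol D(\boldsymbol\Theta_m)$. The Cauchy–Schwarz inequality and (2) therefore give

$$\frac{d\varphi}{dt}=\langle\boldsymbol D(\boldsymbol\Theta_m+t\boldsymbol\Delta)-\boldsymbol D(\boldsymbol\Theta_m),\boldsymbol\Delta\rangle-Lt\|\boldsymbol\Delta\|_F^2\le-(L-\ell)\,t\,\|\boldsymbol\Delta\|_F^2. \tag{A.2}$$

Using (A.1) and then integrating (A.2) over $[0,1]$, we obtain

$$g(\boldsymbol\Theta_m)-g(\boldsymbol\Theta_{m+1})\ge\varphi(0)-\varphi(1)\ge\frac{L-\ell}{2}\|\boldsymbol\Delta\|_F^2,$$

which is (4). Thus $g(\boldsymbol\Theta_m)$ is non-increasing, and it has a finite limit $g_*$ because $g$ is bounded below. Adding (4) over $m=1,\dots,M$ yields

$$\frac{M(L-\ell)}{2}\min_{m=1,\dots,M}\|\boldsymbol\Theta_{m+1}-\boldsymbol\Theta_m\|_F^2\le g(\boldsymbol\Theta_1)-g(\boldsymbol\Theta_{M+1})\le g(\boldsymbol\Theta_1)-g_*,$$

and (5) follows. □

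## References

Statement numbers for [3] and [7] refer to the arXiv versions.

[1] Attouch, H., Bolte, J. and Svaiter, B. F. (2013). Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods. *Math. Program.*, **137**, 91–129.

[2] Bauschke, H. H., Bolte, J. and Teboulle, M. (2017). A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.*, **42**, 330–348.

[3] Beck, A. and Eldar, Y. C. (2013). Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM J. Optim.*, **23**, 1480–1509. arXiv:1203.4580.

[4] Bertsimas, D., King, A. and Mazumder, R. (2016). Best subset selection via a modern optimization lens. *Ann. Statist.*, **44**, 813–852.

[5] Blumensath, T. and Davies, M. E. (2008). Iterative thresholding for sparse approximations. *J. Fourier Anal. Appl.*, **14**, 629–654.

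[6] Bolte, J., Sabach, S. and Teboulle, M. (2014). Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.*, **146**, 459–494.

[7] Cartis, C. and Thompson, A. (2015). A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing. *IEEE Trans. Inform. Theory*, **61**, 2019–2042. arXiv:1309.5406.

[8] Deng, A. and Mazumder, R. (2026). ParaDeAl: parallel descent algorithms for sparse statistics. arXiv:2611.03529.

[9] Oda, R., Ohishi, M., Suzuki, Y. and Yanagihara, H. (2021). An $\ell_{2,0}$-norm constrained matrix optimization via extended discrete first-order algorithms. Manuscript, version of October 8, 2021.

[10] Pham Dinh, T. and Le Thi, H. A. (1998). A D.C. optimization algorithm for solving the trust-region subproblem. *SIAM J. Optim.*, **8**, 476–505.
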